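# Sparse Eigenvalue Formulations of the Weighted Nearest Correlation Matrix Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method for convex quadratic semidefinite programming works with an eigenvalue problem that is dense even when the data are sparse. For the nearest correlation matrix problem with Hadamard weights, we study the error caused by forcing this eigenvalue problem to stay sparse. For arbitrary nonnegative weights, we identify the worst-case ratio of the optimal values as the value of a semidefinite program that depends only on the sparsity patterns. Next, let the data have bandwidth $w$ and entries in $[-1,1]$, and let the weights lie in $[1,\kappa]$. We prove that an eigenvalue problem of bandwidth $R$ has error $O(R^{-2-c_0/\sqrt\kappa})$ per row, uniformly in the order of the matrix, where $c_0>0$ is absolute. For constant weights the error per row is $O(R^{-3})$. For each fixed $w\ge 11$, examples show that the worst-case exponent equals $3$ when $\kappa=1$ and is $2+\Theta(\kappa^{-1/2})$ as $\kappa\to\infty$.

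*Key words and phrases.* Convex quadratic semidefinite programming, nearest correlation matrix, eigenvalue minimization, fill-in, off-diagonal decay.

## 1. Introduction

### 1.1. Overview

Let $\mathcal E$ be the set of $n\times n$ correlation matrices. Let $B$ and $H$ be real symmetric matrices with zero diagonal and $H_{ij}\ge0$, and put $\|Y\|_H^2=\sum_{i,j}H_{ij}Y_{ij}^2$. Up to an additive constant, the weighted nearest correlation matrix problem [12, 19] is

$$\text{(P)}\qquad \min_{X\in\mathcal E}\ \tfrac12\|X\|_H^2-\langle H\circ B,X\rangle=:h(X).$$

Lin [14] extended the spectral bundle method of Helmberg and Rendl [11] to convex quadratic semidefinite programs. Applied to (P), that method solves

$$\text{(EigForm)}\qquad \min_{X,y}\ n\lambda_1(-Z)+e^Ty+\tfrac12\|X\|_H^2=:f(X;y),\qquad Z=H\circ(X-B)+Diag(y).$$

As Lin points out, the variable $X$ makes $Z$ dense even if $B$ is sparse. This removes a main advantage of the method.

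Sparsity returns if $X$ is confined to a pattern $F$ containing the pattern of $B$. Write $f_F$ for the restricted minimum, $f_R$ when $F$ is the band $|i-j|\le R$, and $f_*$ for the unrestricted minimum. Every $-f_F$ is a lower bound for (P). We ask how much is lost, and whether the loss depends on the weights.

For general patterns and nonnegative weights, Theorem 2.1 determines the worst value of $f_*/f_F$. For tridiagonal data and the band of width $R$, it tends to $\cos(\pi/(R+2))$ as $n\to\infty$.

Our main results use the following assumptions.

**(A1)** $B$ has bandwidth at most $w\ge1$, and $|B_{ij}|\le1$.

**(A2)** $1\le H_{ij}\le\kappa$ for all $i\ne j$.

Let $E(R)$ be the supremum of $(f_R-f_*)/n$ over all instances, of all orders, that satisfy (A1) and (A2). Define

$$\gamma(w,\kappa)=\liminf_{R\to\infty}\frac{-\log E(R)}{\log R}.$$

For $w\ge11$ we prove that $\gamma(w,1)=3$, and that for $\kappa>1$

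$$2+\frac{c_0}{\sqrt\kappa}\ \le\ \gamma(w,\kappa)\ \le\ \min\Big\{3,\ 2+2\log_2\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big\},\tag{1.1}$$

with an absolute constant $c_0>0$. The lower bound holds for every $w\ge1$. Thus weights within a bounded range change the *exponent* of the error, which is below $3$ for all $\kappa\ge34$. The same bounds hold for the fill-in of the solution of (P).

Convergence rates for spectral bundle methods, such as [7], count iterations and do not address fill-in. Sun and Vandenberghe [20] treat nearness problems in which a sparsity pattern is part of the model.

The closest earlier work concerns the decay of functions of sparse matrices; see [1, 6] and the references therein. For constant weights, the solution of (P) is the positive part of $B$ plus a diagonal matrix. Polynomial approximation of $t\mapsto\max\{t,0\}$ then bounds the squared fill-in beyond distance $R$ by $O(nR^{-2})$, and we improve this to the optimal $O(nR^{-3})$. For general weights the solution is not given by a function of a sparse matrix, and we know of no earlier decay estimate.

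Several of our tools have known origins. Tapering by a Schur product is standard in statistics [9]; see [5] for its limitations under thresholding. Gröchenig and Klotz [10] measure decay by smoothness under diagonal unitary conjugation. Lemma 3.1 is a matrix analogue of the square-root estimate of Lions and Villani [15]. The scalar background of Proposition 3.1 is the theory of $u\mapsto|u|$ in Sobolev spaces of order above one [3, 17]. We estimate defects in the product rule in the manner of [4, 13]. The small gain in (1.1) resembles Meyers' estimate for elliptic equations [16].

Section 2 treats duality and general patterns. Section 3 proves the error bounds for banded problems, and Section 4 constructs the worst-case examples. Section 5 concludes.

### 1.2. Basic notation and terminology

We write $\circ$ for the entrywise product, $e$ for the vector of ones and $\lambda_1$ for the largest eigenvalue. For complex matrices, $\langle Y,Y'\rangle=\operatorname{Re}tr(Y^*Y')$, and $\|\cdot\|$ is the Frobenius norm. The Schatten 4-norm $\|\cdot\|_4$ satisfies $\|YY'\|\le\|Y\|_4\|Y'\|_4$. For symmetric $A$ we put $A^\sharp=(A^2)^{1/2}$.

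A *pattern* is a symmetric set of pairs $(i,j)$ with $i\neq j$. A matrix is *supported on* a pattern if its other off-diagonal entries vanish. The letter $c$ denotes a positive constant that may change from line to line. It is absolute unless a dependence is indicated.

## 2. The Lagrange dual and sparse eigenvalue optimization

Since $I$ is strictly feasible, $X^*\in\mathcal E$ solves (P) if and only if, for some $y^*$,

$$Z^*:=H\circ(X^*-B)+Diag(y^*)\succeq0,\qquad X^*Z^*=0.\tag{2.1}$$

We fix such a pair $X^*,Z^*$. Let $H_F$ be $H$ with the entries outside $F$ set to zero, and let $h_F$ be the objective of (P) with weights $H_F$.

**Proposition 2.1.** *Let $B$ be supported on $F$.*

*(i) $f_*=-\min_{\mathcal E}h$ and $f_F=-\min_{\mathcal E}h_F$.*

*(ii) $f_F-f_*\ge\frac12\sum_{(i,j)\notin F}H_{ij}(X^*_{ij})^2$.*

*(iii) If $H_{ij}\ge1$ for $i\ne j$, then every $Z\succeq0$ supported on $F$ satisfies $f_F-f_*\le\langle Z,X^*\rangle+\frac12\|Z-Z^*\|^2$.*

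*Proof.* For $W\in\mathcal E$, expansion gives

$$f(X;y)+h(W)=\big[n\lambda_1(-Z)+\langle Z,W\rangle\big]+\tfrac12\|X-W\|_H^2.\tag{2.2}$$

The bracket is nonnegative, and the right side vanishes at $X=W=X^*$, $y=y^*$. Hence $f_*=-\min h$. Restricting $X$ to $F$ has the same effect as replacing $H$ by $H_F$, which completes (i). For (ii), take $W=X^*$ in (2.2). For (iii), take in addition $X_{ij}=B_{ij}+Z_{ij}/H_{ij}$ for $i\neq j$ and $y_i=Z_{ii}$. □

The restricted problem is therefore again of the form (EigForm), and the method of [14] applies to it.

Complementarity alone already limits the fill-in of $X^*$.

**Proposition 2.2.** *For all nonnegative weights and all $x\in\mathbb R^n$,*

$$\sum_{i,j}H_{ij}(X^*_{ij})^2(x_i-x_j)^2\le\sum_{i,j}H_{ij}B_{ij}^2(x_i-x_j)^2.$$

*Proof.* The matrix $S=X^*\circ Z^*$ is positive semidefinite, and $Se$ is the diagonal of $X^*Z^*=0$. Hence $\sum S_{ij}(x_i-x_j)^2=-2x^TSx\le0$. Substitute $S_{ij}=H_{ij}X^*_{ij}(X^*_{ij}-B_{ij})$ for $i\ne j$ and apply the Cauchy–Schwarz inequality. □

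Note that $f_*\ge0$, because $h(I)=0$. For patterns $\emptyset\neq G\subseteq F$, let $\vartheta(G,F)$ be the largest $t\geq0$ for which some $\Phi\in\mathcal E$ supported on $F$ satisfies

$$\Phi_{ij}=t\ \text{ on }G,\qquad \Phi_{ij}^2\le t\ \text{ on }F.\tag{2.3}$$

This is the value of a semidefinite program.

**Theorem 2.1.** *For all nonnegative weights and all $B$ supported on $G$,*

$$\vartheta(G,F)\,f_F\le f_*\le f_F.$$

*For each $t>\vartheta(G,F)$, some such instance has $f_*<tf_F$.*

*Proof.* Let $\Phi$ be admissible for $t$. For $W\in\mathcal E$ we have $W\circ\Phi\in\mathcal E$ by the Schur product theorem, and $h(W\circ\Phi)\le t\,h_F(W)$ by (2.3). Minimizing over $W$ gives $f_*\ge tf_F$.

Now let $t>\vartheta(G,F)$. Consider the convex functions $\pm(\Phi_{ij}-t)$ for $(i,j)\in G$, $\Phi_{ij}^2-t$ for $(i,j)\in F$, and $\Phi_{ij}^2$ for the remaining off-diagonal pairs. Their maximum is positive on the compact convex set $\mathcal E$. By the minimax theorem, so is one of their convex combinations. Thus there are symmetric coefficients $C_{ij}\in\mathbb R$ and $H_{ij}\ge0$ with

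$$\sum_GC_{ij}\Phi_{ij}+\tfrac12\|\Phi\|_H^2>t\Big(\sum_GC_{ij}+\tfrac12\sum_FH_{ij}\Big)\qquad\text{for all }\Phi\in\mathcal E.$$

By compactness we may increase the $H_{ij}$ slightly, so that all are positive. Put $B_{ij}=-C_{ij}/H_{ij}$ on $G$ and $B_{ij}=0$ elsewhere. The inequality then reads $h(\Phi)>t\,h_F(ee^T)$, and the right side is at least $-tf_F$. □

**Example 2.1.** Let $u\in\ell^2(\mathbb Z)$ be the unit vector proportional to $\sin(\pi a/(R+2))$ for $1\le a\le R+1$ and zero elsewhere. Put $\varphi(k)=\sum_au_au_{a+k}$. The matrix $\Phi=(\varphi(i-j))$ lies in $\mathcal E$ and has bandwidth at most $R$. For $k\ge1$,

$$0\le\varphi(k)\le\varphi(1)=\cos\frac{\pi}{R+2},\qquad 1-\varphi(k)\le k^2(1-\varphi(1)).$$

Indeed, $2\varphi(k)$ is a Rayleigh quotient for a disjoint union of paths with at most $R+1$ vertices each. The second inequality is the triangle inequality for translates of $u$.

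If $G$ is the tridiagonal pattern and $F$ is the band of width $R$, then

$$\cos\frac{\pi}{R+2}\le\vartheta(G,F)\le\frac n{n-1}\cos\frac{\pi}{R+2}.$$

For the upper bound, take any admissible $\Phi$ and consider the nonnegative polynomial $n^{-1}\sum_{i,j}\Phi_{ij}\cos((i-j)\theta)$. Fejér's inequality [8] states that $a_1\le\cos(\pi/(R+2))$ whenever $1+2\sum_{k=1}^Ra_k\cos k\theta\ge0$ for all $\theta$. □

**Corollary 2.1.** *If $B$ has bandwidth at most $w\le R$, then for all nonnegative weights*

$$f_R-f_*\le\frac{\pi^2w^2}{2(R+2)^2}\|B\|_H^2.$$

*Proof.* Let $F$ be the band, let $W$ minimize $h_F$, and take $\Phi=(\varphi(i-j))$. Optimality on the segment from $I$ to $W$ gives $\|W\|_{H_F}^2\le\langle H\circ B,W\rangle$, so $\|W\|_{H_F}\le\|B\|_H$. Therefore

$$-f_*\le h(W\circ\Phi)\le h_F(W)+\sum H_{ij}B_{ij}W_{ij}(1-\Phi_{ij})\le-f_R+w^2(1-\varphi(1))\|B\|_H^2.\qquad\square$$

## 3. Error bounds for banded problems

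We now show that (A2) gives an exponent strictly larger than $2$. The argument rests on the square roots of $X^*$ and $Z^*$.

### 3.1. Square roots of a complementary pair

Fix $x\in\mathbb R^n$ and write $k_{ij}=x_i-x_j$. For real $\theta$ define

$$\tau_\theta Y=(e^{\mathrm i\theta k_{ij}}Y_{ij}),\qquad \Delta_\theta Y=\tau_\theta Y-Y.$$

The map $\tau_\theta$ is conjugation by a diagonal unitary matrix. We have $\Delta_{-\theta}=-\tau_{-\theta}\Delta_\theta$ and

$$\Delta_\theta(YY')=(\Delta_\theta Y)Y'+Y\Delta_\theta Y'+\Delta_\theta Y\,\Delta_\theta Y'.\tag{3.1}$$

We use two standard facts [2, Chapter V and Theorem X.1.3]. The square root is operator concave. Moreover, for Hermitian $Y,Y'\succeq0$,

$$\|Y^{1/2}-Y'^{1/2}\|_4^2\le\|Y-Y'\|.\tag{3.2}$$

**Lemma 3.1.** *If $Y\succeq0$ is real and $U=Y^{1/2}$, then*

$$\|\Delta_\theta U\|_4\le\tfrac12\|\Delta_{2\theta}U\|_4+\|\Delta_\theta^2Y\|^{1/2}.$$

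*Proof.* Write $\big(\tfrac12(Y+\tau_{2\theta}Y)\big)^{1/2}=\tau_\theta U+D$. By (3.2), $\|D\|_4^2\le\frac12\|\Delta_\theta^2Y\|$. By concavity, $\Delta_\theta U+D\succeq\frac12\Delta_{2\theta}U$.

Let $\nu(\cdot)$ be the $\|\cdot\|_4$-distance to the positive semidefinite cone, which equals the norm of the negative part. It is sublinear and vanishes on the cone, so

$$\nu(\Delta_\theta U)\le\tfrac12\nu(\Delta_{2\theta}U)+\|D\|_4.$$

Since $U$ is real, $\overline{\Delta_\theta U}=\Delta_{-\theta}U=-\tau_{-\theta}\Delta_\theta U$. Thus the spectrum of $\Delta_\theta U$ is symmetric about zero, and $\|\Delta_\theta U\|_4=2^{1/4}\nu(\Delta_\theta U)$ for every $\theta$. The claim follows. □

For real $X,Z\succeq0$ with $XZ=0$, we write $U=X^{1/2}$ and $V=Z^{1/2}$, so that $UV=VU=0$. Set

$$\omega(\theta)=\|\Delta_\theta U\|_4+\|\Delta_\theta V\|_4,\qquad \sigma(\theta)=\|\Delta_\theta^2X\|^{1/2}+\|\Delta_\theta^2Z\|^{1/2}.$$

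The function $\omega$ is even and is $O(\min\{|\theta|,1\})$. Lemma 3.1 gives

$$\omega(\theta)\le\tfrac12\omega(2\theta)+\sigma(\theta).\tag{3.3}$$

Let $\mathcal D$ be a linear map on matrices that sends Hermitian matrices to Hermitian matrices. We call

$$\Gamma(Y,Y')=\mathcal D(YY')-(\mathcal DY)Y'-Y\mathcal DY'$$

its *defect*.

**Lemma 3.2.** *If $\Gamma(U,U)$, $\Gamma(V,V)$ and $\Gamma(V,U)$ have Frobenius norm at most $\varepsilon$, then*

$$\langle\mathcal DX,\mathcal DZ\rangle+\|(\mathcal DV)U\|^2\le\varepsilon\big(\|\mathcal DX\|+\|\mathcal DZ\|\big)+2\varepsilon^2.$$

*Proof.* Put $P=\mathcal DU$ and $S=\mathcal DV$. Then

$$PU+UP=\mathcal DX-\Gamma(U,U),\quad SV+VS=\mathcal DZ-\Gamma(V,V),\quad SU+VP=-\Gamma(V,U).$$

Since $UV=VU=0$, two of the four terms in the following inner product vanish, and

$$\langle PU+UP,\,SV+VS\rangle=2\langle VP,SU\rangle\le\|VP+SU\|^2-\|SU\|^2\le\varepsilon^2-\|SU\|^2.$$

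Substitute the first two identities on the left and use the Cauchy–Schwarz inequality. □

### 3.2. Moments of order above two

The proof of Proposition 2.2 used the inequality $\sum k_{ij}^2X_{ij}Z_{ij}\le0$. The next result bounds its failure at higher exponents. The linear dependence on $\alpha$ is what produces $\sqrt\kappa$ in (1.1).

**Proposition 3.1.** *There is an absolute constant $c_1>0$ such that, for all real $X,Z\succeq0$ with $XZ=0$, all $x\in\mathbb R^n$ and all $0<\alpha\le\frac12$,*

$$\sum_{i,j}|k_{ij}|^{2+2\alpha}X_{ij}Z_{ij}\le c_1\alpha\sum_{i,j}|k_{ij}|^{2+2\alpha}(X_{ij}^2+Z_{ij}^2).$$

*Proof.* Let $s=1+\alpha$ and let $N^2$ denote the sum on the right. All $L^p$ norms below refer to the measure $d\theta/\theta$ on $(0,\infty)$.

*Step 1.* We have $\|\Delta_\theta^2X\|^2=16\sum\sin^4(\theta k_{ij}/2)X_{ij}^2$, and likewise for $Z$. Integration gives $\|\theta^{-s/2}\sigma\|_{L^4}^4\le cN^2$, uniformly for $1\le s\le\frac32$. By (3.3),

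$$\|\theta^{-s/2}\omega\|_{L^4}\le2^{s/2-1}\|\theta^{-s/2}\omega\|_{L^4}+cN^{1/2}.$$

The left side is finite and $2^{s/2-1}\le2^{-1/4}$. Hence $a(\theta):=\theta^{-s}\omega(\theta)^2$ satisfies

$$\|a\|_{L^2}\le cN.\tag{3.4}$$

*Step 2.* Take $\mathcal DY=(\mathrm i\operatorname{sign}(k_{ij})|k_{ij}|^sY_{ij})$, and let $\partial Y=(\mathrm ik_{ij}Y_{ij})$. An entrywise change of variables gives

$$\mathcal D=\frac1{J_s}\int_0^\infty\Big[\theta\,\partial-\tfrac12(\Delta_\theta-\Delta_{-\theta})\Big]\frac{d\theta}{\theta^{1+s}},\qquad J_s=\int_0^\infty\frac{u-\sin u}{u^{1+s}}\,du.$$

Since $u-\sin u\ge u/2$ for $u\ge2$, we have $J_s\ge1/(3\alpha)$.

Fix $Y,Y'\in\{U,V\}$ and put $\Omega_\theta=\Delta_\theta Y\,\Delta_\theta Y'$. Then $\|\Omega_\theta\|\le\omega(\theta)^2$ and $\Omega_{-\theta}=\tau_{-\theta}\Omega_\theta$. The map $\partial$ has zero defect, so (3.1) shows that the defect of $\mathcal D$ is

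$$\Gamma:=\Gamma(Y,Y')=\frac1{2J_s}\int_0^\infty\Delta_{-\theta}\Omega_\theta\,\frac{d\theta}{\theta^{1+s}}.\tag{3.5}$$

*Step 3.* For $\xi>0$, let $\|\cdot\|_{(\xi)}$ be the Frobenius norm of the entries with $1\le\xi|k_{ij}|\le2$. For $\theta\le\xi$ we use

$$\|\Delta_{-\theta}\Omega_\theta\|_{(\xi)}\le(2\theta/\xi)\,\omega(\theta)^2.$$

For $\theta>\xi$ we use the identity

$$\Delta_\xi\Omega_\theta=(\Delta_\theta\Delta_\xi Y)\,\tau_\xi\Delta_\theta Y'+\Delta_\theta Y\,(\Delta_\theta\Delta_\xi Y'),$$

which gives $\|\Delta_\xi\Omega_\theta\|\le4\omega(\xi)\omega(\theta)$. On the entries in question, $|e^{\mathrm i\xi k_{ij}}-1|\ge8/9$. Hence

$$\|\Delta_{-\theta}\Omega_\theta\|_{(\xi)}\le2\|\Omega_\theta\|_{(\xi)}\le9\,\omega(\xi)\omega(\theta).$$

For $\theta>\xi$ we also have $\theta^{-s}\omega(\xi)\omega(\theta)\le\frac12(\xi/\theta)^{1/2}(a(\xi)+a(\theta))$. Inserting these bounds in (3.5) yields

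$$\|\Gamma\|_{(\xi)}\le c\alpha\Big[a(\xi)+\int_0^\infty\min\Big\{\frac\theta\xi,\frac\xi\theta\Big\}^{1/2}a(\theta)\frac{d\theta}\theta\Big].$$

The entries of $\Gamma$ with $k_{ij}=0$ vanish, so $\int_0^\infty\|\Gamma\|_{(\xi)}^2\,d\xi/\xi=(\ln2)\|\Gamma\|^2$. Young's convolution inequality on the multiplicative group, together with (3.4), now gives $\|\Gamma\|\le c\alpha N$.

Finally, apply Lemma 3.2 with $\varepsilon=c\alpha N$. Here $\|\mathcal DX\|^2+\|\mathcal DZ\|^2=N^2$, and $\langle\mathcal DX,\mathcal DZ\rangle$ is the sum to be estimated. □

From now on, $c_0=\min\{1,1/(5c_1)\}$.

**Theorem 3.1.** *Suppose that (A2) holds and $2\le p\le2+c_0/\sqrt\kappa$. For every $B$ and every $x\in\mathbb R^n$,*

$$\sum_{i,j}H_{ij}(X^*_{ij})^2|x_i-x_j|^p\le4\sum_{i,j}H_{ij}B_{ij}^2|x_i-x_j|^p.$$

*Proof.* By Proposition 2.2 we may assume $p=2+2\alpha$ with $\alpha>0$. Then $\alpha\le\frac12$ and $c_1\alpha\sqrt\kappa\le\frac1{10}$. Denote the two sums by $m^2$ and $b^2$. By (2.1) and (A2),

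$$\sum|k_{ij}|^pX^*_{ij}Z^*_{ij}\ge m^2-mb,\qquad\sum|k_{ij}|^p(X^*_{ij})^2\le m^2,\qquad\sum|k_{ij}|^p(Z^*_{ij})^2\le\kappa(m+b)^2.$$

Proposition 3.1, applied to $X^*$ and $Z^*/\sqrt\kappa$, gives

$$m^2-mb\le\tfrac1{10}\big(m^2+(m+b)^2\big).$$

If $m>2b$, the left side exceeds $m^2/2$ and the right side is less than $m^2/2$. Hence $m\le2b$. □

### 3.3. From fill-in to the optimal value

Truncating $Z^*$ to a band can destroy positive semidefiniteness. We truncate its square root instead.

**Proposition 3.2.** *Let $H_{ij}\ge1$ for $i\ne j$, and let $B$ have bandwidth at most $R$, where $R\ge1$. Suppose that, for some $s\in[1,\frac32]$ and $K>0$,*

$$\sum_{|i-j|\ge r}\big((X^*_{ij})^2+(Z^*_{ij})^2\big)\le K^2r^{-2s}\qquad\text{for all }r>0.\tag{3.6}$$

*Then $f_R-f_*\le cK^2R^{-2s}$.*

*Proof.* Use the notation of Section 3.1 with $x_i=i$, $X=X^*$ and $Z=Z^*$. For $\theta>0$,

$$\|\Delta_\theta^2X^*\|^2\le\sum\min\{16,(\theta k_{ij})^4\}(X^*_{ij})^2\le\int_0^{2/\theta}4\theta^4r^3K^2r^{-2s}\,dr\le cK^2\theta^{2s},$$

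and likewise for $Z^*$. Since $\omega$ is bounded, iteration of (3.3) gives

$$\omega(\theta)\le\sum_{j\ge0}2^{-j}\sigma(2^j\theta)\le c(K\theta^s)^{1/2}.$$

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Write $\chi(t)=\int\rho(u)e^{\mathrm itu}du$, where $\rho$ is a real Schwartz function of integral $1$. Let $\mathcal D$ multiply the $(i,j)$ entry by $1-\chi((i-j)/R)$, so that

$$\mathcal D=-\int\rho(u)\Delta_{u/R}\,du.$$

By (3.1), the defects in Lemma 3.2 have norm at most $\int|\rho(u)|\,\omega(u/R)^2du\le cKR^{-s}$. By (3.6), $\|\mathcal DX^*\|+\|\mathcal DZ^*\|\le cKR^{-s}$. For $S=\mathcal DV$, Lemma 3.2 therefore gives $\|SU\|^2\le cK^2R^{-2s}$. The integral formula also gives $\|S^2\|=\|S\|_4^2\le cKR^{-s}$.

The real matrix $Z_R=(V-S)^2$ is positive semidefinite and has bandwidth at most $R$. Since $VU=0$,

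$$\langle Z_R,X^*\rangle=\|SU\|^2,\qquad Z^*-Z_R=\mathcal DZ^*-\Gamma(V,V)-S^2.$$

Proposition 2.1(iii) completes the proof. □

### 3.4. The error bounds

**Theorem 3.2.** *Suppose that (A1) and (A2) hold and $R\ge w$.*

*(i) With $p=2+c_0/\sqrt\kappa$, we have $f_R-f_*\le c\,\kappa^2w^{p+1}\,nR^{-p}$.*

*(ii) If $H_{ij}$ has a common value $H_0$ for all $|i-j|>w$, then $f_R-f_*\le c(w,\kappa)\,nR^{-3}$.*

*Proof.* (i) Take $x_i=i$ in Theorem 3.1. Its sums satisfy $b^2\le2\kappa w^{p+1}n$ and $m\le2b$. The bounds displayed in its proof, with Markov's inequality, give (3.6) for $s=p/2$ and $K^2=c\kappa^2w^{p+1}n$. Apply Proposition 3.2.

(ii) Put $A=Z^*-H_0X^*$. By (2.1), $A$ has bandwidth at most $w$, and its off-diagonal entries have modulus at most $2\kappa$. Also $A^\sharp=Z^*+H_0X^*$, so $Z^*_{ij}=H_0X^*_{ij}=A^\sharp_{ij}/2$ for $|i-j|>w$.

For $\eta>0$ let $\Psi_\eta=(A-\mathrm i\eta I)^{-1}$. The formula $|t|=\frac2\pi\int_0^\infty t^2(t^2+\eta^2)^{-1}d\eta$ gives

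$$A^\sharp_{ij}=-\frac2\pi\int_0^\infty\eta\operatorname{Im}(\Psi_\eta)_{ij}\,d\eta\qquad(i\ne j).\tag{3.7}$$

Fix integers $a\ge1$ and $r\ge2w$, and consider the block with rows $i\ge a+r$ and columns $j\le a$. Let $P$ project onto the first $a$ coordinates. Then

$$(I-P)\Psi_\eta P=(I-P)\Psi_\eta(PA-AP)\Psi_\eta,$$

so this block of $\Psi_\eta$ has rank at most $2w$.

We bound its spectral norm by the Combes–Thomas argument [18]. Let $D=Diag(\beta^j)$, where $\beta^w=1+\eta/(8w\kappa)$. The matrix $DAD^{-1}-A$ has spectral norm at most $4w\kappa(\beta^w-1)=\eta/2$. Hence $D\Psi_\eta D^{-1}$ has spectral norm at most $2/\eta$, and the block of $\Psi_\eta$ has spectral norm at most $(2/\eta)\beta^{-r}$.

By (3.7) and the rank bound, the same block of $A^\sharp$ has Frobenius norm at most

$$\frac{4\sqrt{2w}}\pi\int_0^\infty\Big(1+\frac\eta{8w\kappa}\Big)^{-r/w}d\eta\le\frac{c(w,\kappa)}r.$$

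Every pair with $i-j\ge2r$ lies in such a block with $a$ a multiple of $r$, and there are at most $n/r$ of these blocks. Thus $\sum_{|i-j|\ge2r}(A^\sharp_{ij})^2\le c(w,\kappa)\,nr^{-3}$.

This proves (3.6) with $s=\frac32$ and $K^2=c(w,\kappa)n$ for distances at least $4w$. Smaller distances are covered by the estimate in (i). Apply Proposition 3.2. □

For fixed $w$ and $\kappa$, an error of $\varepsilon n$ thus requires only $R=O(\varepsilon^{-1/p})$, independently of $n$. A matrix–vector product in the restricted eigenvalue problem then costs $O(nR)$ operations.

## 4. Worst-case examples

We construct the solution first and the weights afterwards. Throughout this section,

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Lemma 4.1.** *Let $A$ be symmetric, and let $A^\sharp+A$ have constant diagonal $\mu>0$. Suppose that $|A_{ij}|\le q|A^\sharp_{ij}|$ for all off-diagonal pairs outside a pattern $G$. Put $B_{ij}=2A_{ij}/\mu$ on $G$ and $B_{ij}=0$ elsewhere. Then $X^*=(A^\sharp+A)/\mu$ solves (P) for some weights satisfying (A2).*

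*Proof.* Let $Z^*=\sqrt\kappa\,(A^\sharp-A)/\mu$. Then $X^*\in\mathcal E$, $Z^*\succeq0$ and $X^*Z^*=0$. On $G$ take $H_{ij}=\sqrt\kappa$. Outside $G$ take $H_{ij}=1$ if $A^\sharp_{ij}=0$, and $H_{ij}=Z^*_{ij}/X^*_{ij}$ otherwise. The latter quotient lies in $[1,\kappa]$ because $(1+q)/(1-q)=\sqrt\kappa$. Now (2.1) holds with $y_i^*=Z^*_{ii}$. □

For a power of two $T$, let $\Pi^{(T)}_0,\dots,\Pi^{(T)}_{T-1}$ be the orthogonal projectors onto the columns of the Walsh–Hadamard matrix of order $T$. They are mutually orthogonal and have entries $\pm1/T$. If $d\neq0$ is the cyclic distance from $0$ of a residue modulo $N$, then

$$\frac1{d^2}\le\sum_{k\equiv d\ (N)}\frac1{k^2}=\frac{(\pi/N)^2}{\sin^2(\pi d/N)}\le\frac{\pi^2}{4d^2}.\tag{4.1}$$

**A common framework.** Let $N$ be even, and let $A_0$ be half the adjacency matrix of the cycle $\mathbb Z_{2N}$. Write its sites as $2a+\epsilon$, with $0\le a<N$ and $\epsilon\in\{0,1\}$. The Fourier series

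$$|\cos\theta|=\frac2\pi\sum_{k\in\mathbb Z}\frac{(-1)^{k+1}}{4k^2-1}e^{2\mathrm ik\theta}$$

shows that $A_0^\sharp=\Sigma\otimes I_2$ for a circulant $\Sigma$ of order $N$. The coefficients in a nonzero residue class modulo $N$ have the same sign. By (4.1), if $a\ne b$ have cyclic distance $d$, then

$$\frac1{7d^2}\le|\Sigma_{ab}|\le\frac1{d^2}.\tag{4.2}$$

Let $K$ be a symmetric matrix of order $N$ with zero diagonal. Assume that $K^\sharp$ has constant diagonal at most $1$, and that

$$|K_{ab}|\le q\,\big||\Sigma_{ab}|-|K^\sharp_{ab}|\big|\qquad(a\ne b).\tag{4.3}$$

Define the matrix of order $n=8N$

$$A=A_0\otimes\Pi_0^{(4)}+(K\otimes I_2)\otimes\Pi_1^{(4)}+I\otimes\Pi_2^{(4)}.$$

We obtain $A^\sharp$ by replacing $A_0$ and $K$ with $A_0^\sharp$ and $K^\sharp$. Thus $A^\sharp+A$ has constant diagonal $\mu\in[\frac12,1]$.

Let $G$ consist of the off-diagonal pairs whose sites are equal or adjacent. On $G$ we have $|A_{ij}|\le\frac14$, and outside $G$ the hypothesis of Lemma 4.1 follows from (4.3). List the sites in the order $0,1,-1,2,-2,\dots,N$, with four consecutive indices for each site. The resulting instance satisfies (A2), and (A1) with $w=11$.

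Suppose that $0\le a<b<N/2$ and $K_{ab}=0$. Any index $i$ at site $2a$ and any index $j$ at site $2b$ then satisfy

$$|i-j|\ge b-a,\qquad |X^*_{ij}|\ge\tfrac14\big||\Sigma_{ab}|-|K^\sharp_{ab}|\big|.$$

Proposition 2.1(ii) gives, for $R\ge11$,

$$\frac{f_R-f_*}n\ge\frac1{2n}\sum_{|i-j|>R}(X^*_{ij})^2\ge\frac cN\sum_{\substack{0\le a<b<N/2\\ b-a>R,\ K_{ab}=0}}\big(|\Sigma_{ab}|-|K^\sharp_{ab}|\big)^2.\tag{4.4}$$

**Proposition 4.1.** *If $R\ge w\ge11$, then $E(R)\ge cR^{-3}$ for every $\kappa\ge1$.*

*Proof.* Take $K=0$ and $N=8R$. In (4.4), keep the $2R^2$ pairs with $a<2R$ and $R<b-a\le2R$, and use (4.2). □

The next example rests on the fact that the absolute value of a triangle wave is, up to a constant, a triangle wave of twice the frequency and half the amplitude. Nonconstant weights allow this doubling to be repeated, with a loss of about $q$ at each repetition.

**Proposition 4.2.** *Let $R\ge w\ge11$, $\kappa>9$ and $\frac12\le\zeta<q$. Then*

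$$E(R)\ge c(\kappa,\zeta)\,R^{-2-2\log_2(1/\zeta)}(\log R)^{-3}.$$

*Proof.* Fix a power of two $L$ with $140/\sqrt L\le q-\zeta$. Choose $J$ with $2^{J-1}\le R<2^J$, and a power of two $T\in[J,2J)$. Put $M=2^{J+2}$ and $N=MTL$.

Let $\psi$ be the $2\pi$-periodic function equal to $1-2|\theta|/\pi$ on $[-\pi,\pi]$. It satisfies

$$|\psi(\theta)|=\tfrac12(1+\psi(2\theta)),\qquad\psi(\theta)=\frac4{\pi^2}\sum_{k\text{ odd}}\frac{e^{\mathrm ik\theta}}{k^2}.$$

For $0\le t\le J$, let $\Theta_t$ be the circulant of order $M$ with symbol $\psi(2^t\theta)$. Then $\Theta_t^\sharp=\frac12(I+\Theta_{t+1})$ for $t<J$. The entry of $\Theta_t$ at offset $\ell$ is $4^tg(\ell)$ if $\ell$ is an odd multiple of $2^t$, and zero otherwise. Here $g(\ell)=\frac4{\pi^2}\sum_{k\equiv\ell\,(M)}k^{-2}$. We take $|\ell|\le M/2$, so that (4.1) gives $0.4\,\ell^{-2}\le g(\ell)\le\ell^{-2}$.

Let $S_0$ be the symmetric orthogonal Walsh–Hadamard matrix of order $L$, whose entries are $\pm L^{-1/2}$. Let $S_t=I_L$ for $t\ge1$. With $\beta=q/(28TL^{3/2})$, define

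$$K=\beta\sum_{t=0}^{J-1}\Big(\frac\zeta2\Big)^t\Theta_t\otimes\Pi_t^{(T)}\otimes S_t.$$

Since the projectors are mutually orthogonal,

$$K^\sharp=\frac\beta2\sum_{t=0}^{J-1}\Big(\frac\zeta2\Big)^t(I+\Theta_{t+1})\otimes\Pi_t^{(T)}\otimes I_L.$$

The conditions on the diagonals of $K$ and $K^\sharp$ hold.

We verify (4.3). Each index has three tensor coordinates, ordered lexicographically. Let $\ell$ be the offset between the first coordinates of $a$ and $b$. The cyclic distance $d$ of $a$ and $b$ satisfies $(|\ell|-1)TL\le d\le(|\ell|+1)TL$.

*Case 1: $\ell$ is odd.* Then $K^\sharp_{ab}=0$, and (4.2) gives

$$|K_{ab}|=\frac{\beta g(\ell)}{T\sqrt L}\le\frac q{28\,\ell^2T^2L^2}\le\frac{q}{7d^2}\le q|\Sigma_{ab}|.$$

*Case 2: $\ell$ is an odd multiple of $2^t$ with $1\le t\le J$, and the third coordinates agree.* Then

$$|K^\sharp_{ab}|=\frac{2\beta(2\zeta)^{t-1}g(\ell)}T\ge\frac{q\,(2\zeta)^{t-1}}{35\,\ell^2T^2L^{3/2}}.\tag{4.5}$$

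Moreover, $|K_{ab}|=\zeta|K^\sharp_{ab}|$ if $t<J$, and $K_{ab}=0$ if $t=J$. Since $d\ge|\ell|TL/2$ and $2\zeta\ge1$,

$$|\Sigma_{ab}|\le\frac4{\ell^2T^2L^2}\le\frac{140}{q\sqrt L}|K^\sharp_{ab}|\le\Big(1-\frac\zeta q\Big)|K^\sharp_{ab}|.\tag{4.6}$$

This gives (4.3). In all remaining cases $K_{ab}=0$, and (4.3) is trivial.

Now consider the pairs $a,b$ whose third coordinates agree and whose first coordinates are $j$ and $j+2^J$, for some $0\le j<2^J$. There are $2^JT^2L=NT/4$ of them. Each has $b<N/2$, $b-a\ge2^J>R$ and $K_{ab}=0$. By (4.5) and (4.6), each also satisfies

$$|K^\sharp_{ab}|-|\Sigma_{ab}|\ge c(\kappa,\zeta)\,(\zeta/2)^JT^{-2}.$$

Hence (4.4) gives $E(R)\ge c(\kappa,\zeta)(\zeta/2)^{2J}T^{-3}$. As $2^J\le2R$ and $T\le c\log R$, the claim follows. □

We collect the upper and lower bounds.

**Theorem 4.1.** *Let $w\ge11$. For $\kappa=1$, $E(R)=\Theta(R^{-3})$. For $\kappa>1$, the bounds (1.1) hold. In particular, $\gamma(w,\kappa)=2+\Theta(\kappa^{-1/2})$ as $\kappa\to\infty$, with absolute implied constants. The same statements hold if $f_R-f_*$ is replaced by $\sum_{|i-j|>R}(X^*_{ij})^2$ in the definition of $E(R)$.*

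*Proof.* Theorem 3.2(ii) and Proposition 4.1 settle $\kappa=1$. Theorem 3.2(i) gives the lower bound in (1.1), and Proposition 4.1 gives $\gamma\le3$. For $\kappa>9$, let $\zeta\uparrow q$ in Proposition 4.2. For $1<\kappa\le9$, the minimum in (1.1) equals $3$. The asymptotic statement follows from $2\log_2(1/q)\le6/(\sqrt\kappa-1)$. The last statement follows from Proposition 2.1(ii) and (4.4). □

In particular, for large $\kappa$ the range of $p$ in Theorem 3.1 is optimal up to the value of $c_0$.

## 5. Conclusion

For the weighted nearest correlation matrix problem with banded data, the eigenvalue problem can be kept banded, with an error per row that does not grow with the order of the matrix. Under (A1) and (A2), and for $w\ge11$, the worst-case exponent of this error is $3$ for constant weights. It approaches $2$ at the rate $\kappa^{-1/2}$ as the weights spread. For arbitrary patterns and nonnegative weights, the worst ratio of optimal values is $\vartheta(G,F)$.

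We have not determined the exact value of $\gamma(w,\kappa)$ for $\kappa>1$, nor whether the examples of Section 4 have counterparts with $w<11$. Our estimates concern the formulation and the cost of a matrix–vector product; they do not bound the number of bundle iterations.
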